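\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}

\begin{document}
\title{Flat, then polygonal: the automatic structure function of a random word}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix an alphabet of $b\ge2$ letters. The automatic structure function of a word $x$ of length $n$ gives the number of states needed to accept $x$ while accepting at most $b^m$ words of length $n$. We determine it within $o(n)$ for almost all $x$, simultaneously for all $m$.

Let $\lambda=(m\log_b n)/n$, and let $g$ be the polygon through the points $(\log_b r,1/r)$, $r=1,2,\dots$. For nondeterministic automata the answer is $n\min\{1/2,g(\lambda)\}$, whether paths or words are counted. For deterministic automata it is $n\min\{\gamma_b,g(\lambda)\}$, where $\gamma_b>1/2$ is a constant of Chv\'atal--Sankoff type.

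In particular, the Shallit--Wang complexity of almost all binary words is $(\gamma_2+o(1))n$, with $0.512<\gamma_2\le 11/16$. So neither of the known bounds $n/2$ and $3n/4$ is sharp, and for almost all words determinism costs linearly many states.
\end{abstract}

\section{Introduction}
Automatic complexity, due to Shallit and Wang \cite{SW}, measures a word by the smallest finite automaton that singles it out among the words of its length. Kjos-Hanssen \cite{TCS,FPFW} turned it into a method of model selection by letting the automaton accept other words too. An automaton explains the data well if a random word is unlikely to have an equally small and equally selective one. The method thus rests on knowing what a random word achieves, a problem raised in the introduction of \cite{Inc}. We solve it to first order in each of the three modes of \cite{FPFW}.

The alphabet $[b]=\{0,\dots,b-1\}$, $b\ge2$, is fixed, and $\log$ means $\log_b$. A property holds for \emph{almost all} $x\in[b]^n$ if the proportion of words having it tends to $1$. Automata have one initial state and no $\eps$-transitions. Deterministic automata may be partial. Our constructions use one accept state, and our lower bounds allow any number.

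\begin{df}[\cite{FPFW}]
For an NFA $M$, let $\Acc_n^\omega(M)$ count the accepted words of length $n$, and let $\Acc_n^\pi(M)$ count the accepting paths of length $n$. Let $\Acc_n^\delta(M)$ be their common value when $M$ is deterministic, and $\infty$ otherwise. For a \emph{mode} $\mu\in\{\delta,\pi,\omega\}$, a word $x\in[b]^n$ and a real $m\ge0$, the (dual) \emph{structure function} $h_x^{*\mu}(m)$ is the least number of states of an $M$ that accepts $x$ and has $\Acc^\mu_n(M)\le b^m$.
\end{df}

Thus $h^{*\omega}_x\le h^{*\pi}_x\le h^{*\delta}_x$. The values at $m=0$ are denoted by $A_N^\omega(x)$, $A_N^\pi(x)$ and $A^-(x)$. Shallit and Wang's $A(x)$ requires a total transition function, so $A^-(x)\le A(x)\le A^-(x)+1$.

\begin{thm}[Hyde; see \cite{HK}]\label{hyde}
Every word $x$ of length $n$ has $A_N^\pi(x)\le\lfloor n/2\rfloor+1$.
\end{thm}

For almost all words this bound is asymptotically sharp. That was shown by Kjos-Hanssen \cite{Inc} for $A^\pi_N$, and by Chen, Kjos-Hanssen, Koswara, Richter and Stephan \cite{CKKRS} for $A_N^\omega$. For the original measure $A$ a gap remained. Shallit and Wang placed it between $n/13$ and $3n/4+o(n)$ for almost all binary words. The lower bound became $n/2-o(n)$ in \cite{Inc}, and the upper bound for $b$ letters is $(\frac12+\frac1{2b}+o(1))n$ by \cite{FPFW}. For $m>0$, upper bounds of the form $(u(m/n)+o(1))n$, with $u$ continuous and $u(0)=1/2$, were given in \cite{TCS}.

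It turns out that the whole descent of the structure function, from order $n$ to $o(n)$, takes place at the scale $m\asymp n/\log n$.

\begin{df}
Let $g:[0,\infty)\to(0,1]$ satisfy $g(\log r)=1/r$ for $r=1,2,\dots$, and be linear between these points.
\end{df}

The function $g$ is continuous, convex, and decreases to $0$. The constant $\gamma_b$ below comes from an alignment problem for two random words (Definition \ref{align}).

\begin{thm}\label{main}
Let $c_\pi=c_\omega=1/2$ and $c_\delta=\gamma_b$. For each $\eps>0$, almost all $x\in[b]^n$ satisfy
\[
\left|\frac{h_x^{*\mu}(m)}n-\min\left\{c_\mu,\ g\!\left(\frac{m\log n}{n}\right)\right\}\right|\le\eps
\]
for all $m\ge0$ and all three modes $\mu$.
\end{thm}

\begin{thm}\label{bounds}
We have
\[
\frac12<\gamma_b\le\frac12+\frac1{2b}-\frac{b-1}{2b^3},
\qquad\text{and}\qquad 0.512<\gamma_2\le\frac{11}{16}.
\]
\end{thm}

\begin{figure}
\centering
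\begin{tikzpicture}[x=2.7cm,y=3.6cm]
\draw[->] (0,0)--(3.2,0) node[right]{$\lambda$};
\draw[->] (0,0)--(0,1.08);
\draw[dotted] (0,1)--(0.76,0.62);
\draw[thick,dashed] (0,0.62)--(0.76,0.62)--(1,0.5);
\draw[thick] (0,0.5)--(1,0.5)--(1.585,0.333)--(2,0.25)--(2.322,0.2)--(2.585,0.167)--(2.807,0.143)--(3,0.125);
\node[left] at (0,1) {$1$};
\node[left] at (0,0.64) {$\gamma_2$};
\node[left] at (0,0.48) {$1/2$};
\node[below] at (1,0) {$1$};
\node[below] at (1.585,0) {$\log_2 3$};
\node[below] at (2,0) {$2$};
\node[below] at (3,0) {$3$};
\end{tikzpicture}
\caption{The limit of $h^{*\mu}_x(\lambda n/\log n)/n$ for $b=2$. The solid line is for the modes $\pi$ and $\omega$. The mode $\delta$ begins along the dashed line, whose height is schematic.}\label{shape}
\end{figure}

See Figure \ref{shape}. Allowing an NFA to accept $2^{n/\log n}$ words instead of one saves only $o(n)$ states. Exactly at that number the savings begin, and the three modes merge. The case $m=0$ proves, in a strong form, the conjecture of \cite[Section 4]{FPFW} that $A^--A_N^\pi$ is unbounded.

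\begin{cor}
For almost all $x\in[b]^n$,
\[
A(x)=(\gamma_b+o(1))n\qquad\text{and}\qquad A^-(x)-A_N^\pi(x)=(\gamma_b-\tfrac12+o(1))n.
\]
\end{cor}

Sections \ref{sec:det} and \ref{sec:upper} give the two constructions. One folds $x$ back on itself, as in \cite{SW,HK,FPFW}. The other merges equal factors of length about $\log n$. The main work is to show that no automaton does better, and in particular that the constructions cannot be usefully combined. Section \ref{sec:count} bounds the savings from merging equal factors. Section \ref{sec:forks} shows that substantial savings of any other kind exclude these, and force the run to look locally like a fold.

We write $x=x_0\cdots x_{n-1}$ and $x[t,t')=x_t\cdots x_{t'-1}$. Throughout, $n$ is large and
\[
N=n+1,\quad L=\lceil\log n\rceil,\quad K=\lceil L^{1/20}\rceil,\quad L'=L+K,\quad Y=K^4.
\]

\section{Determinism and alignments}\label{sec:det}
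If two parts of a deterministic run share a state, they stay together until they read different letters. This suggests the following relative of the common subsequence problem of Chv\'atal and Sankoff \cite{CS}.

\begin{df}\label{align}
An \emph{alignment} of words $u,v$, with \emph{modulus} $d\ge2$ and \emph{residue} $\rho$, is a finite sequence of \emph{blocks} $(i_k,j_k,\ell_k)$, $\ell_k\ge1$, such that
\begin{enumerate}
\item $i_k+\ell_k\le i_{k+1}$ and $j_{k+1}+\ell_{k+1}\le j_k$;
\item $j_k-i_k\equiv\rho\pmod d$;
\item the factors $u[i_k,i_k+\ell_k)$ and $v[j_k,j_k+\ell_k)$ differ in their last letter and nowhere else.
\end{enumerate}
Its \emph{score} is $\sum_k\ell_k$. Let $S_{d,\rho}(i,j)$ be the expected maximum score for independent uniform $u\in[b]^i$ and $v\in[b]^j$. Put
\[
\sigma=\sup\left\{\frac{S_{d,\rho}(i,j)}{i+j}: d\ge2,\ \rho\in\mathbb Z,\ i,j\ge1,\ d\mid i+j\right\},\qquad \gamma_b=1-\sigma.
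\]
\end{df}

\begin{thm}\label{fold}
For almost all $x\in[b]^n$, $A^-(x)\le(\gamma_b+o(1))n$.
\end{thm}
\begin{proof}
Fix $\eps>0$, and parameters with $d\mid i+j$ and $S_{d,\rho}(i,j)>(\sigma-\eps)(i+j)$. Write
\[
x=u_1\cdots u_k\,z\,v_k\cdots v_1\,z',
\]
where $\abs{u_a}=i$, $\abs{v_a}=j$, $\abs{z'}<i+j$, and $\abs z<d$ satisfies $\rho+i+\abs z\equiv1\pmod d$. Align each $u_a$ optimally with $v_a$. By the law of large numbers, the total score is at least $(\sigma-2\eps)n$ for almost all $x$.

Begin with the path $0\to1\to\dots\to n$ spelling $x$. Identify states $t<t'$ whenever $x_t$ and $x_{t'}$ are corresponding letters of a block. Each identification saves a state. By condition 3 the resulting automaton is deterministic.

Let $h=ki-1$. Call $0,\dots,h$ \emph{left} states, the others \emph{right} states, and $h\to h+1$ the \emph{bridge}. An identified pair consists of a left state $t$ and a right state $t'\equiv t+1\pmod d$. So we may color left states $t$ by $t$, and right states $t'$ by $t'-1$, modulo $d$. Every transition except the bridge adds $1$ to the color. The accept state has color $n-1$, so each accepting path of length $n$ uses the bridge.

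Give the left state $t$ height $t$. Give an unidentified right state the height of the next identified right state, or $0$ if there is none. Since the blocks are nested, a transition between right states either coincides with one between left states or does not increase the height. Hence $0,1,\dots,h$ is the unique shortest bridge-free path from $0$ to $h$. Exchanging left and right, we see that $h+1,\dots,n$ is the unique shortest bridge-free path from $h+1$ to $n$. There is therefore just one accepting path of length $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounds}]
For the lower bound, let $1<y<b$ and $0<w<1$. A sequence satisfying conditions 1 and 2 is an alignment with probability $\prod_k(b-1)b^{-\ell_k}$. Generate such a sequence by scanning $u$ from the left and $v$ from the right, choosing two gap lengths and then a block length each time. Condition 2 confines the block length to one class modulo $d$. Thus the maximum score $Z$ satisfies
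\[
\E\bigl[y^Zw^{i+j-2Z}\bigr]\le\sum_{s\ge0}\theta^s,\qquad\text{where }\theta=\frac1{(1-w)^2}\cdot\frac{(b-1)y/b}{1-y^2/b^2}.
\]
As $(y,w)\to(1,0)$ we have $\theta\to b/(b+1)$, so we may arrange that $\theta<1$. By Jensen's inequality, $S=S_{d,\rho}(i,j)$ satisfies
\[
S\ln y-(i+j-2S)\ln(1/w)\le-\ln(1-\theta).
\]
When $d\mid i+j$, nesting $k$ alignments as in the last proof shows that $S_{d,\rho'}(ki,kj)\ge kS$ for some $\rho'$. Letting $k\to\infty$ gives
\[
\sigma\le\Bigl(2+\frac{\ln y}{\ln(1/w)}\Bigr)^{-1}<\frac12.
\]
For $b=2$ take $y=1.16$ and $w=0.06$. Then $\theta<0.99$ and $\sigma<0.488$.

For the upper bound we use blocks of length $1$ and $d=2$. Let $a_1,a_2,\dots$ be the remaining letters of $u$ from the left, and $c_1,c_2,\dots$ those of $v$ from the right. In one round, examine
\[
(a_1,c_1),\quad(a_2,c_2),\quad(a_1,c_3),\quad(a_3,c_1)
\]
in this order. Make the first unequal pair a block, and discard the letters up to and including it. If all four pairs are equal, discard $a_1,a_2,a_3,c_1$.

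Given the outcome, the remaining letters are independent and uniform. Indeed, the only examined letters that survive are $a_2$ in the third case and $c_2,c_3$ in the last two cases. The rounds are thus independent and identically distributed. A round has mean score $1-b^{-4}$ and discards $2+2/b$ letters on average. Applying the law of large numbers to the score and to the letters discarded from each word, we obtain
\[
\sigma\ge\frac{1-b^{-4}}{2+2/b}=\frac12-\frac1{2b}+\frac{b-1}{2b^3}.\qedhere
\]
\end{proof}

\section{Structure functions and repeated factors}\label{sec:upper}
\begin{thm}\label{polygon}
For each $\lambda>0$, almost all $x\in[b]^n$ satisfy
\[
h^{*\delta}_x(\lambda n/\log n)\le(g(\lambda)+o(1))n.
\]
\end{thm}
\begin{proof}
Fix $r\ge1$ and a sequence $r_i\in\{r,r+1\}$ of period $J$. Write
\[
x=u_0v_0\cdots u_{a-1}v_{a-1}z,\qquad \abs{u_i}=L-K,\quad\abs{v_i}=K,\quad\abs z<L.
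\]
Looking only at the $u_i$, collect indices with the same residue modulo $J$ and the same $u_i$ into groups of size $r_i$. At most $Jrb^{L-K}=o(n/L)$ indices are left over. A given group contains two equal words $v_i$ with probability $O(b^{-K})$, so for almost all $x$ only $o(n/L)$ groups do. Split these groups, and the leftover indices, into singletons.

For each group build a tree: a path spelling its common word $u_i$, followed by the prefix tree of its words $v_i$. Identify the leaf for $v_i$ with the root of the group of $i+1$. For $i=a-1$, identify it instead with the start of a path that spells $z$ and ends in the accept state. The initial state is the root of the group of $0$.

This automaton is deterministic and accepts $x$. Each tree has $L+O(K)$ states, so there are $L\sum_{i<a}1/r_i+o(n)$ states in all. An accepting path of length $n$ crosses exactly $a$ trees, whose residues are $0,1,\dots,a-1$ modulo $J$. So there are at most $\prod_{i<a}r_i$ such paths.

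The points $\frac1J\sum_{i<J}(\log r_i,1/r_i)$ are dense in the graph of $g$. Choose one whose first coordinate is slightly less than $\lambda$.
\end{proof}

\section{Typical words and their runs}\label{sec:typical}
The lower bounds use only two properties of $x$. We call $0,\dots,n$ \emph{times}.

\begin{df}
A pair of times $t<t'$ is \emph{exceptional} if one of the following holds.
\begin{enumerate}
\item[(E1)] $t'\le n-K$ and $x[t,t+K)=x[t',t'+K)$.
\item[(E2)] $t'-t>2Y$, and there are intervals $I\subseteq[t-Y,t+Y]$ and $I'\subseteq[t'-Y,t'+Y]$ such that the factors of $x$ on $I$ and $I'$ have an alignment with all $\ell_k\le K$ and score greater than $\sigma(\abs I+\abs{I'})+Y/\sqrt K$.
\end{enumerate}
A time $t\le n-L'$ is \emph{distinctive} if $x[t,t+L')$ occurs only once in $x$, and no other occurrence of $x[t,t+K)$ starts within distance $L^{27}$ of $t$ in $\mathbb Z/N\mathbb Z$. The word $x$ is \emph{typical} if
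\begin{enumerate}
\item[(T1)] for every $j\ge1$, each union $U$ of $j$ intervals of times with $\abs U\le L^{40}$ contains at most $jL^2$ pairwise disjoint exceptional pairs, and
\item[(T2)] all but at most $n/L$ times are distinctive.
\end{enumerate}
\end{df}

\begin{lem}\label{typical}
Almost all words are typical.
\end{lem}
\begin{proof}
Factors of length $k$ at two different positions agree with probability $b^{-k}$, even if they overlap. So the expected number of times that are not distinctive is $O(L+nL^{27}b^{-K})=o(n/L)$. This gives (T2).

Next, a given pair is exceptional with probability $e^{-\Omega(K)}$. This is clear for (E1). For (E2), the numbers $j_k-i_k$ are distinct and congruent modulo $d$, so an alignment with $d>K^2$ has $O(Y/K^2)$ blocks and score $O(Y/K)$, which is too small. This leaves $K^{O(1)}$ choices of $I,I',d,\rho$. Fix one, and consider the best score with all $\ell_k\le K$. Its mean is at most $\sigma(\abs I+\abs{I'}+d)$, as we see by padding one factor. Changing one letter changes it by at most $K$. By the bounded differences inequality \cite{McD}, it exceeds its mean by $a$ with probability at most $\exp(-2a^2/((4Y+2)K^2))$. Take $a=Y/(2\sqrt K)$.

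Whether a pair is exceptional depends only on letters within distance $Y$ of its times. From $jL^2$ disjoint pairs we can greedily select $jL\le jL^2/(8Y+1)$ that depend on disjoint sets of letters. So (T1) fails with probability at most
\[
\sum_{j\ge1}N^{2j}\bigl(L^{80}e^{-\Omega(K)}\bigr)^{jL}=o(1).\qedhere
\]
\end{proof}

From here through Section \ref{sec:forks}, fix $\lambda\ge0$, a typical word $x$, and an NFA $M$ with an accepting run $s_0,\dots,s_n$ on $x$. Delete the states that the run does not visit, and let $q$ be the number remaining. We assume that
\[
W:=\Acc_n^\omega(M)\le b^{\lambda n/\log n}.
\]
All asymptotic estimates are uniform in $x$ and $M$.

\begin{df}
Times $t,t'$ are \emph{twins} if $t=t'$, or if both are at most $n-K$, $s_t=s_{t'}$, and $x[t,t+K)=x[t',t'+K)$. Let $q'$ be the number of twin classes.
\end{df}

So $q'\ge q$. Distinct twins form an exceptional pair. Hence, for $U$ as in (T1),
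\begin{equation}\label{fewtwins}
\text{at most $3jL^2$ times in $U$ have another twin in $U$.}
\end{equation}

For $t<n$, \emph{step $t$} is the transition from $s_t$ to $s_{t+1}$ labeled $x_t$. We shall obtain new accepting paths by taking the steps in another order.

\begin{df}
For a permutation $\tau$ of the times, put $\hat\tau(t)=\tau(t+1)$, with addition modulo $N$. We call $\tau$ a \emph{rewiring} if $s_{\tau(t)}=s_t$ for all $t$ and $\hat\tau$ is a single cycle.
\end{df}

For a rewiring, the steps $\hat\tau(n),\hat\tau^2(n),\dots,\hat\tau^n(n)$ form an accepting path of length $n$. When this path \emph{arrives} at time $t$, it \emph{departs} from time $\tau(t)$.

\section{Counting words}\label{sec:count}
In this section we prove that $q'\ge(g(\lambda)-o(1))n$. A twin class of size $r$ normally offers $r$ different continuations of length $L'$. One therefore expects $\log W$ to be at least $n/L'$ times the average of $\log r$. The difficulty is that a path making these choices freely need not be in an accept state after exactly $n$ letters.

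To get around this we use a random walk that leaves the run very rarely. It can be followed by a rewiring, which takes care of the length. Its distant future hardly depends on its next few moves, and this lets us count all the choices that it passes by. The latter idea comes from the entropy method for random walks \cite{KV,BDKY}.

Partition the times into \emph{cells} as follows. A time that is not distinctive is a cell by itself. The distinctive members of each twin class are split into cells of size $K$ and at most one smaller cell. There are at most $q'+o(n)$ cells. Let $C(t)$ be the cell of $t$. In this section times are taken modulo $N$. Two members of a cell are more than $L^{27}$ apart, and they start different factors of length $L'$.

Let $p=L^{-21}$ and $\ell=L^{25}$. The walk starts at a uniform time $T_0$. At stage $i\ge1$ it \emph{arrives} at $T_{i-1}+1$ and tosses a coin that shows heads with probability $p$. On tails, $T_i=T_{i-1}+1$. On heads, $T_i$ is uniform in $C(T_{i-1}+1)$. Every $T_i$ is uniformly distributed.

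\begin{lem}\label{coupling}
The walk can be coupled with a random rewiring $\tau_*$, independent of $T_0$, so that with probability $1-O(L^{-2})$ we have $T_i=\hat\tau_*^{\,i}(T_0)\ne n$ for all $0\le i\le\ell$.
\end{lem}
\begin{proof}
Run the walk for $H=L^{27}$ stages. \emph{Mark} the members of $C(T_0)$ at the start, and those of $C(T_i)$ after a head at stage $i$. Let $U_i$ be the set of times within distance $H$ of a time marked before stage $i$. It contains all earlier positions and arrivals, and the arrival at stage $i$. Call stage $i$ \emph{risky} if its arrival has another member of its cell in $U_i$.

With probability $1-O(L^{-6})$ there are at most $j=2L^6$ heads. As long as this holds, $U_i$ is a union of $O(Kj)$ intervals, $\abs{U_i}\le L^{40}$, and the walk arrives at each time at most $j+1$ times. The sets $U_i$ increase, so by \eqref{fewtwins} there are $O(Kj^2L^2)=O(L^{15})$ risky stages in this period. Whether a stage is risky is decided before its coin is tossed. So with probability $1-O(L^{-6})$, no risky stage gives a head.

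Assume this event. A head at stage $i$ then either leaves the walk at its arrival or moves it outside $U_i$. The other times marked by this head are more than $H$ away from $T_i$. By induction, none of $T_i+1,\dots,T_i+H-i$ is marked after stage $i$. So the walk never arrives in a marked cell.

Nor does it arrive twice at the same time. Each stretch of consecutive times that it traverses begins at a marked time outside all earlier stretches, and it could enter an earlier stretch only through the marked first time of that stretch. Consequently a second arrival in a cell is risky and gives tails. We conclude that the walk never arrives in $C(T_0)$, and that a cell in which it arrives more than once sees only tails.

Now define a random permutation $\tau$. Make each cell \emph{active} independently with probability $p$. Let $\tau$ be a uniform permutation on each active cell, and the identity elsewhere. We can generate $\tau$ along with the walk: the first arrival in a cell decides whether it is active, and decides the value of $\tau$ at that arrival. All remaining choices are made afterwards. Then $\tau$ is independent of $T_0$, and with probability $1-O(L^{-6})$,
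\begin{equation}\label{orbit}
T_i=\hat\tau^i(T_0)\notin C(T_0)\qquad(1\le i\le H).
\end{equation}

Let $c$ be the number of cycles of $\hat\tau$. At most $N/H$ of them are longer than $H$. Each of the others contains a time $t$ such that $C(t)$ is active and the orbit of $t$ returns to $C(t)$ within $H$ steps. For fixed $t$ these two events are independent, since the second depends only on the other cells. By \eqref{orbit},
\[
\E c\le N/H+Np\cdot O(L^{-6})=O(NL^{-27}).
\]

If $c>1$, some cell meets two cycles, as otherwise each cycle would be closed under $t\mapsto t+1$. Composing with a transposition in that cell merges the two cycles and changes two values of $\hat\tau$. Repeating this produces a rewiring $\tau_*$. The first $\ell$ iterates change for at most $2c\ell$ starting points, an expected fraction $O(L^{-2})$. Finally, $T_i=n$ for some $i\le\ell$ with probability at most $(\ell+1)/N$.
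\end{proof}

\begin{thm}\label{twins}
We have $q'\ge(g(\lambda)-o(1))n$.
\end{thm}
\begin{proof}
Let $D_k(s,v)$ be the number of words of length $k$ that lead from state $s$ to state $v$. Put $R=2\log K$ and
\[
f(t,k,v)=\min\left\{R,\ \log\frac{D_k(s_t,v)}{D_{k-1}(s_{t+1},v)}\right\},
\]
with the value $R$ if $t=n$ or the denominator is zero. Prefixing the letter $x_t$ shows that $f\ge0$. Let $\nu_{t,k}$ be the law of $s_{T_k}$ given $T_0=t$. Let $F$ be the mean of $f(t,k,v)$ when $t$ is a uniform time, $k$ is uniform in $\{1,\dots,\ell\}$, and $v$ has law $\nu_{t,k}$. We estimate $F$ from both sides.

\emph{Upper estimate.} By stationarity and the Markov property,
\[
\ell F=\E\sum_{i<\ell}f(T_i,\ell-i,s_{T_\ell}).
\]
The sum is always at most $\ell R$. On the event of Lemma \ref{coupling} it is at most $\log D_\ell(s_{T_0},s_{T_\ell})$, by telescoping.

In an accepting path, disjoint subpaths can be replaced independently by others with the same lengths and endpoints. So over any family of disjoint subpaths of length $\ell$ of the path of $\tau_*$, the numbers $\log D_\ell(\text{start},\text{end})$ sum to at most $\log W$. All subpaths of length $\ell$ fall into $\ell$ such families. Since $T_0$ is uniform and independent of $\tau_*$,
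\begin{equation}\label{Fupper}
F\le\frac{\log W}N+O(RL^{-2}).
\end{equation}

\emph{The laws $\nu_{t,k}$ vary slowly.} Let $\bar\nu_{t,k}$ be the average of $\nu_{t',k}$ over $t'\in C(t)$. Then
\begin{equation}\label{rec}
\nu_{t-1,k+1}=(1-p)\nu_{t,k}+p\bar\nu_{t,k}.
\end{equation}
Write $\mathcal H$ for entropy in nats and $\|\cdot\|$ for total variation distance. The entropy of a mixture exceeds the mean entropy of its components by their mean divergence from the mixture. So Pinsker's inequality gives
\[
\mathcal H(\nu_{t-1,k+1})\ge(1-p)\mathcal H(\nu_{t,k})+p\mathcal H(\bar\nu_{t,k})+2p(1-p)^2\|\nu_{t,k}-\bar\nu_{t,k}\|^2.
\]
Average over $t$, use concavity of $\mathcal H$ on each cell, and sum over $1\le k\le\ell$. All entropies lie in $[0,\ln N]$. Hence the mean of $\|\nu_{t,k}-\bar\nu_{t,k}\|^2$ over $t$ and $k$ is at most $(\ln N)/(p\ell)=O(L^{-3})$, and the mean of $\|\nu_{t,k}-\bar\nu_{t,k}\|$ is $O(L^{-3/2})$. Also, by \eqref{rec}, for $0\le i\le k$,
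\begin{equation}\label{shift}
\|\bar\nu_{t,k}-\nu_{t+i,k-i}\|\le\|\bar\nu_{t,k}-\nu_{t,k}\|+ip.
\end{equation}

\emph{Lower estimate.} Fix $k\ge L'$, a state $v$, and a cell $C$ with state $s$ and $\abs C\ge2$. For $t\in C$ let $I_t=\sum_{i<L'}f(t+i,k-i,v)$. Either some term equals $R$, and then $b^{-I_t}\le K^{-2}$, or the sum telescopes, and then
\[
b^{-I_t}=D_{k-L'}(s_{t+L'},v)/D_k(s,v).
\]
The words $x[t,t+L')$, $t\in C$, are distinct, so $\sum_{t\in C}D_{k-L'}(s_{t+L'},v)\le D_k(s,v)$. Therefore $\sum_{t\in C}b^{-I_t}\le1+1/K$. By Jensen's inequality,
\[
\frac1{\abs C}\sum_{t\in C}\sum_{i<L'}f(t+i,k-i,v)\ge\log\abs C-\log(1+1/K).
\]
This also holds for singleton cells, since $f\ge0$.

Integrate $v$ against $\bar\nu_{t,k}$, which is the same for all $t\in C$. Average over the cells with weights $\abs C/N$, sum over $L'\le k\le\ell$, and divide by $\ell$. In the $i$th term replace $\bar\nu_{t,k}$ by $\nu_{t+i,k-i}$. By \eqref{shift}, the total error is $O(L'R(L^{-3/2}+L'p))=o(1)$. After the replacement each $i$ contributes at most $F$. Thus
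\[
\eta:=\frac1N\sum_t\log\abs{C(t)}\le L'F+o(1)\le\lambda+o(1),
\]
where the last inequality follows from \eqref{Fupper}. As $g$ is convex and decreasing, the number of cells is
\[
\sum_t\frac1{\abs{C(t)}}=\sum_tg(\log\abs{C(t)})\ge Ng(\eta)\ge(g(\lambda)-o(1))n.\qedhere
\]
\end{proof}

\section{Forks and ladders}\label{sec:forks}
It remains to treat runs with $q$ noticeably smaller than $q'$. Put
\[
\kappa=\log_2(NW)=O(n/K^{20}).
\]

\begin{df}
A \emph{$k$-fork} is a set of times $t\le n-k$ with a common state and pairwise different factors $x[t,t+k)$. A family of disjoint $k$-forks is \emph{separated} if any two of its times differ by at least $k$.

In a separated family of pairs, $(u,u')$ \emph{follows} $(t,t')$ if $t<u<u'<t'$ and no time of the family lies strictly between $t$ and $u$, or strictly between $u'$ and $t'$. A \emph{ladder} is a maximal sequence of pairs, each following the one before. The \emph{span} of $(t,t')$ is $t'-t$.
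\end{df}

The ladders partition the family. The next two lemmas count the words produced by moving loops and exchanging subpaths. These operations are familiar from the case $W=1$ \cite{Inc,CKKRS} and from the study of Eulerian paths \cite{Ukk}.

\begin{lem}\label{loops}
Let an accepting path of length $n$ read a word $y$. For $1\le i\le a$, suppose that it has equal states at positions $t_i<t'_i$, that $t_i'+k\le t_{i+1}$ (where $t_{a+1}=n$), and that $y[t_i,t_i+k)\ne y[t'_i,t'_i+k)$. Then $a\le\kappa$.
\end{lem}
\begin{proof}
Let $u_i=y[t_i,t_i')$ and $z_i=y[t_i',t_i'+k)$. For any $j\ge1$, the word $z_i$ is a prefix of $u_i^jz_i$ exactly when it is a prefix of $u_i^\infty$. This fails for $j=1$, and so for every $j$. Thus, if we vary how often each loop is traversed, the multiplicities can be decoded from the resulting word, from left to right.

Some $2^a/N$ or more sets of loops have the same total length. Fix one such set $A$. For each such set $B$, traverse loop $i$ exactly $1-1_A(i)+1_B(i)$ times. This shows that $W\ge2^a/N$.
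\end{proof}

\begin{lem}\label{forks}
Let $\mathcal F$ be a separated family of $k$-forks.
\begin{enumerate}
\item[(a)] If $\mathcal F$ consists of triples, then $\abs{\mathcal F}\le\kappa$.
\item[(b)] If $\mathcal F$ consists of pairs, then it has at most $8\kappa$ ladders.
\item[(c)] Let $(t_i,t_i')$, $i=1,2,3$, be consecutive pairs of a ladder, and let $d$ be the first span minus the third. If an accepting path through $s_{t_2}$ has length $n-jd$ for an integer $j\ge0$, then $j\le\kappa$.
\end{enumerate}
\end{lem}
\begin{proof}
Consider rewirings that preserve each fork and fix all other times. Two different ones read different words. Indeed, their paths agree until they depart from different members $t,t'$ of a fork, and then they read $x[t,t+k)$ and $x[t',t'+k)$. So there are at most $W$ such rewirings.

(a) Treat the triples in turn. The three departures of a triple delimit two consecutive loops of the current path, which we may exchange or not. This gives $2^{\abs{\mathcal F}}$ rewirings.

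(b) Two pairs \emph{cross} in a path if their departures alternate along it. Begin with the run on $x$, all pairs being unused. If two unused pairs cross, declare them used and branch in two ways. Either keep the path, or exchange the subpath between the first two departures with the subpath between the last two. Continue in each branch until no unused pairs cross. The leaves of this binary tree are different rewirings, so some leaf has depth at most $\kappa$. Consider its path, for which at most $2\kappa$ pairs are used.

The unused pairs form a forest under nesting along this path. By Lemma \ref{loops}, the forest has at most $\kappa$ leaves. Hence at least $\abs{\mathcal F}-4\kappa$ pairs have exactly one child. For such a parent and child, let the departures come in the order $a,c,c',a'$. The subpaths from $a$ to $c$ and from $c'$ to $a'$ contain no other unused departure, and all these subpaths have disjoint interiors. With at most $4\kappa$ exceptional parents, they contain no used departure either.

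In that case $c$ is the next time of $\mathcal F$ after $a$ in the original order, and $a'$ is the next after $c'$. So either $a<c<c'<a'$ or $c'<a'<a<c$, and one of the two pairs follows the other. There are thus at least $\abs{\mathcal F}-8\kappa$ instances of following.

(c) The words $u=x[t_2,t_3)\,x[t_3',t_2')$ and $w=x[t_2',t_1')\,x[t_1,t_2)$ both lead from $s_{t_2}$ to itself. They differ within their first $k$ letters. So $uw$ and $wu$ are different words of length $d$, and inserting $j$ of them gives $2^j\le W$.
\end{proof}

Call a state \emph{bad} if two of its visits form an exceptional pair. Let $\dist$ denote directed distance in $M$.

\begin{lem}\label{thin}
For every state $s$, the distances $\dist(s,v)$ to bad states $v$ take $O(n/L^2)$ different values.
\end{lem}
\begin{proof}
The \emph{level} of a time $t$ is $\dist(s,s_t)\in\{0,\dots,n,\infty\}$. Let $n_h$ be the number of times at level $h$. A step raises a finite level by at most one. So at most $n_h$ steps go from levels $\le h$ to levels $>h$, and consequently at most $n_h+1$ go the other way.

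Choose a residue class of $h$ modulo $L^4$ over which $\sum n_h\le N/L^4$. Cutting after each $h<n+L^4$ in this class divides the finite levels into windows of at most $L^4$ levels. Only $O(n/L^4)$ steps cross a cut. So the times in window $w$ form a union of $j_w$ intervals, where $\sum_wj_w=O(n/L^4)$.

The windows containing more than $L^{40}$ times cover at most $NL^{-36}$ levels. In any other window, bad states at different levels give disjoint exceptional pairs, and (T1) allows at most $j_wL^2$ of them.
\end{proof}

\begin{thm}\label{half}
Suppose that $q'-q>n/K$. Then all but $O(n/K^6)$ times can be declared \emph{regular} in such a way that
\begin{enumerate}
\item each state is visited at no more than two regular times, and
\item two regular times with the same state form a $K$-fork that is not exceptional and has span greater than $n/K^{14}$.
\end{enumerate}
In particular, $q\ge(1/2-o(1))n$.
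\end{thm}
\begin{proof}
A state carrying $j$ twin classes supplies $\lfloor j/2\rfloor\ge(j-1)/2$ disjoint pairs of visits that are not twins. So there are at least $n/(2K)-K$ disjoint $K$-forks of size two. At most $2K\kappa$ of them have span less than $K$: sort those by their first time, take every $2K$th, and apply Lemma \ref{loops}. From the others we greedily select a separated family of size $\Omega(n/K^2)$.

By Lemma \ref{forks}(b), this family contains $\Omega(n/K^2)$ triples of consecutive pairs of a ladder. Their numbers $d$ from Lemma \ref{forks}(c) sum to at most $2n$. Fix a triple with $d=O(K^2)$, and let $t_2$ be as in that lemma.

Choose cuts $0=a_0<\dots<a_J=n$, one of which is $t_2$, with $J=O(K^8)$ and $a_{j+1}-a_j\le n/K^8$. Let
\[
e_j=a_{j+1}-a_j-\dist(s_{a_j},s_{a_{j+1}}).
\]
Any $d$ integers have a nonempty subfamily whose sum is divisible by $d$. So a maximal set of indices $j$ with $d\mid\sum e_j$ omits fewer than $d$ indices. Replace the corresponding parts of the run by shortest paths. The new accepting path still visits $s_{t_2}$, so by Lemma \ref{forks}(c) it is shorter by at most $d\kappa$. Hence
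\[
\sum_{j<J}e_j\le d\kappa+dn/K^8=O(n/K^6).
\]

Call $t\in[a_j,a_{j+1})$ \emph{leading} if no earlier time of this interval has the same value of $\dist(s_{a_j},s_t)$. The interval has at least $\dist(s_{a_j},s_{a_{j+1}})$ leading times. So all but $O(n/K^6)$ times are leading. Discard the leading times with a bad state, of which there are $O(Jn/L^2)$ by Lemma \ref{thin}. Discard also those within $n/K^{14}$ of a cut. All but $O(n/K^6)$ times survive.

Two survivors with the same state lie in different intervals, and the state is not bad. They therefore satisfy statement 2. Among $a$ disjoint triples of survivors, each with a common state, at least $a/(6K)$ form a separated family. By Lemma \ref{forks}(a), $a\le6K\kappa$. So the states with three or more survivors carry $O(K\kappa)$ survivors in all. Discard these, and call the rest regular.
\end{proof}

\begin{thm}\label{gamma}
If $q'-q>n/K$ and $M$ is deterministic, then $q\ge(\gamma_b-o(1))n$.
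\end{thm}
\begin{proof}
Let $P$ be the set of pairs $t<t'$ of regular times with the same state. These pairs are disjoint, and $q\ge n-\abs P-o(n)$. We must show that $\abs P\le(\sigma+o(1))n$.

For $(t,t')\in P$, let $i<K$ be least with $x_{t+i}\ne x_{t'+i}$. By determinism, $s_{t+j}=s_{t'+j}$ for $0\le j\le i$. Keep $(t,t')$ if all these times are regular. This loses $O(n/K^5)$ pairs. Group the kept pairs by their \emph{last pair} $(t+i,t'+i)$. Each group is a \emph{block}: it matches two intervals of length at most $K$ whose factors differ in the last letter only. The intervals of all blocks are disjoint.

The last pairs form a separated family of $1$-forks, which has at most $8\kappa$ ladders. Along each ladder the spans decrease, and the decreases over all ladders total at most $n$. So we can cut the ladders into at most $8\kappa+2n/Y=O(n/Y)$ \emph{pieces}, in each of which the span varies by at most $Y/2$.

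Consider a piece $(t_1,t_1'),\dots,(t_a,t_a')$, with spans $\Delta_1>\dots>\Delta_a$. We claim that these spans are congruent modulo some integer $d\ge2$. Suppose not. Then the numbers $c_i=\Delta_i-\Delta_{i+1}$ have greatest common divisor $1$. Each lies in $[2,Y]$. Hence $a\ge3$, and every integer that is at least $Y^2$ is a nonnegative integer combination of the $c_i$. Note that $c_i$ is the length of the loop
\[
x[t_i,t_{i+1})\,x[t'_{i+1},t'_i)
\]
at $s_{t_i}$. Let $j=\lfloor(\Delta_a-Y^2)/(c_1+c_2)\rfloor$. Delete from the run its part between $t_a$ and $t_a'$. The remaining path visits every $s_{t_i}$, so we can insert loops of total length $\Delta_a-j(c_1+c_2)$. This gives an accepting path through $s_{t_2}$ of length $n-j(c_1+c_2)$. By Lemma \ref{forks}(c), $j\le\kappa=O(n/K^{20})$. But $\Delta_a>n/K^{14}$ gives $j=\Omega(n/K^{18})$, a contradiction.

Let $I$ and $I'$ be the smallest intervals containing the left and the right intervals, respectively, of the blocks of the piece. By the claim, these blocks form an alignment of the factors on $I$ and $I'$. The two intervals lie within distance $Y$ of $t_1$ and $t_1'$, and the pair $(t_1,t_1')$ is not exceptional. So the piece accounts for at most
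\[
\sigma(\abs I+\abs{I'})+Y/\sqrt K
\]
kept pairs. By the definition of a ladder, the intervals $I,I'$ of all pieces are disjoint. Summing over the pieces gives $\abs P\le\sigma n+O(n/\sqrt K)$.
\end{proof}

\section{Model selection}
\begin{proof}[Proof of Theorem \ref{main}]
First fix $\lambda\ge0$ and let $m=\lambda n/\log n$. Theorems \ref{hyde}, \ref{fold} and \ref{polygon} give the upper bound.

For the lower bound we may assume that $x$ is typical, by Lemma \ref{typical}. A witness for $h_x^{*\mu}(m)$, in any mode, accepts at most $b^m$ words of length $n$. Fix an accepting run on $x$. If $q'-q\le n/K$, then $q\ge(g(\lambda)-o(1))n$ by Theorem \ref{twins}. Otherwise $q\ge(c_\mu-o(1))n$, by Theorems \ref{half} and \ref{gamma}.

Finally, $h_x^{*\mu}$ is nonnegative and nonincreasing, while $\min\{c_\mu,g\}$ is continuous and tends to $0$. So convergence on a sufficiently fine and long finite grid of values of $\lambda$, starting at $0$, gives the estimate for all $m$ at once.
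\end{proof}

In \cite{FPFW}, a model $M$ with $q$ states and $\lceil\log\Acc_n^\mu(M)\rceil=m$ is assigned the $p$-value
\[
P^\mu_n(q,m)=\Pr\bigl[h_X^{*\mu}(m)\le q\bigr],
\]
where $X$ is uniform in $[b]^n$. Theorem \ref{main} immediately locates the boundary of significance for models of linear size.

\begin{cor}
Suppose that $q_n/n\to\beta$ and $(m_n\log n)/n\to\lambda<\infty$. Then
\[
P_n^\mu(q_n,m_n)\to
\begin{cases}
0&\text{if }\beta<\min\{c_\mu,g(\lambda)\},\\
1&\text{if }\beta>\min\{c_\mu,g(\lambda)\}.
\end{cases}
\]
\end{cor}

The examples in \cite{FPFW} show that both determinism and the choice between paths and words can change the best model of a short word. For long words, only determinism moves this boundary. For every $\lambda<\log2$ there is an interval of sizes, $1/2<\beta<\min\{\gamma_b,g(\lambda)\}$, on which the $p$-value tends to $0$ in the mode $\delta$ and to $1$ in the modes $\pi$ and $\omega$.

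We have not determined $\gamma_b$ beyond Theorem \ref{bounds}, and we do not know whether the modulus $d=2$ suffices in its definition.

\end{document}
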